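# A Short Proof of Growth Optimality in Horse Race Markets with Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the theorem of Iyengar and Cover on the optimal growth rate of an i.i.d. horse race market with proportional transaction costs. On every sequence of races, wealth is the product of a factor common to all policies and a probability that the policy assigns to the winners. The ratio of two wealths is therefore a likelihood ratio, which yields optimality both in expectation and with probability one. The same identity gives an explicit universal policy whose bound against stationary first-order Markov policies does not depend on the costs. It also gives the bound of Iyengar and Cover for their own universal policy, for any number $n\ge2$ of races. For a single race that bound can fail.**

***Index Terms*—Horse races, likelihood ratio, log-optimum investment, transaction costs, universal portfolios.**

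## I. Introduction

In a horse race market exactly one asset pays off in each period, and money placed in the others is lost. We consider an investor who pays a proportional charge on each purchase and sale and who wants his wealth to grow at the largest exponential rate.

Kelly [2] solved the problem without costs, and Breiman [3] and Algoet and Cover [4] extended the solution to general returns. A basic fact of this theory is that the ratio of any wealth to the log-optimum wealth has mean at most one [4], [5]. Permuter, Kim, and Weissman [6] treated frictionless races whose odds depend on the past, by applying Jensen's inequality to the whole sequence of bets. Bahsoun, Evstigneev, and Taksar [7] developed a general theory of such benchmark, or numeraire, portfolios under costs. For arbitrary sequences of returns, Cover [8] introduced universal portfolios, Cover and Ordentlich [9] added side information, and Blum and Kalai [10] gave a short analysis that allows for costs.

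Horse races with costs were solved by Iyengar and Cover [1]. Their main theorem [1, Theorem 1] identifies the optimal growth rate of an i.i.d. market and a policy that attains it. They first solve a one-period problem by a relative entropy decomposition. They then compare policies period by period, integrating over the conditional law of the competing portfolio. Almost sure optimality [1, Theorem 3] takes a further argument, which uses a mixture of policies, a truncation, and a Taylor expansion. We know of no later proof of these theorems.

Our proof starts from the change of variables that [1, eqs. (8), (9)] uses inside the one-period expectation. The idea is to apply it to every policy on every sample path, before taking any expectation. The costs and the odds then cancel from the ratio of two wealths. No optimization problem has to be solved, and the three-step argument for almost sure optimality reduces to one line.

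Section II derives the wealth identity and proves Theorems 1–3 of [1] together. Section III turns to arbitrary sequences of races and to the universal investment theorem [1, Theorem 7]. Section IV concludes. No result of [1] is assumed.

## II. Stochastic Horse Races with Costs

There are $m\ge2$ assets. The winner of race $k$ is denoted by $J_k$, and asset $j$ pays $o_j>0$ for 1 when it wins. Buying a dollar's worth of asset $j$ costs $1+\lambda_j$, and selling a dollar's worth returns $1-\lambda_j$, where $0\le\lambda_j<1$. Portfolios belong to the simplex $\mathcal B$ of probability vectors on $\{1,\dots,m\}$.

We write $S_n$ for the wealth after $n$ races, with $S_0=1$. The initial dollar is held in a fixed position $J_0$, which is either an asset or cash. Cash has index $0$, and $\lambda_0=0$. Before race $k$, all the wealth of every investor is in position $J_{k-1}$.

A self-financing trade turns one dollar in position $i$ into dollar holdings $y(1),\dots,y(m)\ge0$ that satisfy

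$$
1=\sum_{j=1}^m y(j)+\sum_{j=1}^m\lambda_j\,|y(j)-\delta_{ij}|, \tag{1}
$$

where $\delta_{ij}$ is the Kronecker delta. This is the model of [1], in which $y=wb$ for a portfolio $b$ and a surviving fraction $w$ of the wealth. Put

$$
c_{ii}=1,\qquad c_{ij}=\frac{1-\lambda_i}{1+\lambda_j}\quad(j\ne i).
$$

Then (1) is equivalent to

$$
\sum_{j=1}^m \frac{y(j)}{c_{ij}}=1. \tag{2}
$$

For $i=0$ this is immediate. For $i\ge1$, each equation forces $y(i)\le1$, and each then reads $1-\lambda_i=(1-\lambda_i)y(i)+\sum_{j\ne i}(1+\lambda_j)y(j)$.

Thus the feasible holdings are exactly $y(j)=c_{ij}q(j)$ with $q\in\mathcal B$. We call $q$ the *order*. A policy that places the order $q_k$ before race $k$ has wealth

$$
S_n=A_n\prod_{k=1}^n q_k(J_k),\qquad A_n=\prod_{k=1}^n c_{J_{k-1}J_k}\,o_{J_k}. \tag{3}
$$

The factor $A_n$ is the same for all policies.

In the rest of this section the winners are i.i.d. with law $p=(p_1,\dots,p_m)$. A policy is *admissible* if, for each $k$, the winner $J_k$ is independent of $(J_1,\dots,J_{k-1},q_1,\dots,q_k)$. Arbitrary memory and randomization are allowed.

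Let $\rho^p$ be the policy that always places the order $p$, and let $S_n^p$ be its wealth. After asset $i$ wins, it holds the portfolio $b(j)=c_{ij}p_j/\sum_l c_{il}p_l$, which is the one in [1, eq. (10)]. With $H(p)=-\sum_jp_j\log p_j$, define

$$
g=\sum_{j=1}^m p_j\log o_j-H(p)+\sum_{j=1}^m p_j(1-p_j)\log\frac{1-\lambda_j}{1+\lambda_j}.
$$

*Theorem 1 (Iyengar and Cover):* Let the winners be i.i.d. with law $p$, and let $S_n$ be the wealth of any admissible policy started from the same position as $\rho^p$. Then

a) $\mathbf E\log S_n\le \mathbf E\log S_n^p$ for every $n$;

b) $\limsup_n \frac1n\log (S_n/S_n^p)\le0$ with probability 1;

c) $\frac1n\log S_n^p\to g$, in expectation and with probability 1.

In particular, $g$ is the largest value of $\liminf_n\frac1n\mathbf E\log S_n$ over admissible policies, and $\rho^p$ attains it.

*Proof:* By (3),

$$
\frac{S_n}{S_n^p}=\prod_{k=1}^n\frac{q_k(J_k)}{p_{J_k}}.
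$$

Given $(J_1,\dots,J_{k-1},q_1,\dots,q_k)$, the $k$th factor has mean $\sum_{j:p_j>0}q_k(j)\le1$. Hence $\mathbf E(S_n/S_n^p)\le1$, and Jensen's inequality gives a). The series $\sum_n n^{-2}S_n/S_n^p$ has finite mean, so its terms tend to zero with probability 1. This gives b).

Again by (3), $\log S_n^p$ is the sum of the bounded variables $Z_k=\log(p_{J_k}o_{J_k}c_{J_{k-1}J_k})$, $k\le n$. For $k\ge2$,

$$
\mathbf EZ_k=\sum_jp_j\log(p_jo_j)+\sum_{i\ne j}p_ip_j\bigl[\log(1-\lambda_i)-\log(1+\lambda_j)\bigr]=g.
$$

The sequences $Z_2,Z_4,\dots$ and $Z_3,Z_5,\dots$ are each i.i.d., so the strong law of large numbers completes c). □

*Remark 1:* The policy of [1] starts from cash and buys the *portfolio* $p$ for the first race, where $\rho^p$ places the *order* $p$. This multiplies $S_n^p$ by $(1+\lambda_{J_1})/\sum_lp_l(1+\lambda_l)$, which lies between $1/2$ and $2$. All the asymptotic conclusions of Theorem 1 therefore hold for that policy as well.

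## III. Universal Investment on Arbitrary Sequences

We now let $J_1,J_2,\dots$ be any sequence of winners and, as in [1], start with the dollar in asset 1. A *stationary policy* is a point $\rho=(b_1,\dots,b_m)\in\mathcal B^m$. It moves to the portfolio $b_i$ whenever the wealth is in asset $i$. By (2), the corresponding order is

$$
q_i^\rho(j)=\frac{b_i(j)}{c_{ij}L_i(b_i)},\qquad L_i(b)=\sum_{l=1}^m\frac{b(l)}{c_{il}}. \tag{4}
$$

Let $n_{ij}$ be the number of $k\le n$ with $(J_{k-1},J_k)=(i,j)$, and let $n_i=\sum_jn_{ij}$. With $0^0=1$, identity (3) becomes

$$
S_n^\rho=A_n\prod_{i,j}q_i^\rho(j)^{n_{ij}}. \tag{5}
$$

The target is the best wealth in hindsight, $S_n^*=\max_\rho S_n^\rho$. We write $d=m(m-1)$ for the dimension of $\mathcal B^m$.

Since $A_n$ cancels, the problem is one of universal coding for a Markov chain. We can therefore use Laplace's rule of succession in each state, as in the frictionless case [9], [11]. When the wealth is in asset $i$, the *counting policy* places the order $q(j)=(n_{ij}+1)/(n_i+m)$, where the counts are those of the races already run. Let $\tilde S_n$ be its wealth.

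*Theorem 2:* For all costs, every sequence of winners, and every $n\ge1$,

$$
\frac{\tilde S_n}{S_n^*}\ \ge\ \Bigl(1+\frac nm\Bigr)^{-d}.
$$

*Proof:* Put $M_i=n_i!/\prod_jn_{ij}!$. The multinomial theorem gives $M_i\prod_jq(j)^{n_{ij}}\le1$ for $q\in\mathcal B$, so $S_n^*\le A_n/\prod_iM_i$ by (5). Over the races begun from asset $i$, the counting policy contributes to the product in (3) the factor

$$
\frac{\prod_jn_{ij}!}{m(m+1)\cdots(m+n_i-1)}=\frac1{M_i}\prod_{r=1}^{m-1}\Bigl(1+\frac{n_i}r\Bigr)^{-1}\ge\frac{(1+n_i)^{-(m-1)}}{M_i}.
$$

Finally, $\prod_i(1+n_i)\le(1+n/m)^m$ by the inequality of arithmetic and geometric means. □

For $n\ge2$ this bound is at least $n^{-d}$. It thus establishes the existence of a universal policy, with a better guarantee than that of [1] and with no integration.

Theorem 7 of [1], however, concerns a particular policy $\hat\rho$, which spreads the initial dollar uniformly over all stationary policies. These accounts all hold the same asset before each race, and (2) is linear. Their combined trade is therefore feasible, and the wealth of $\hat\rho$ is exactly

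$$
\hat S_n=\int_{\mathcal B^m}S_n^\rho\,d\rho,
$$

where $d\rho$ is Lebesgue measure normalized to total mass one. Let $\lambda_{\max}=\max_j\lambda_j$ and $\nu=2\lambda_{\max}/(1-\lambda_{\max})$. This constant is called $n_{\min}$ in [1], and it satisfies $1\le1/c_{ij}\le1+\nu$.

*Theorem 3:* For all costs, every sequence of winners, and every $n\ge2$,

$$
\frac{\hat S_n}{S_n^*}\ \ge\ \frac{e^{-\nu}}{2\,n^{d}}\ \ge\ \frac{e^{-(1+\nu)}}{n^{m(m-1)}}.
$$

The device of shrinking the set of policies toward the best one is due to Blum and Kalai [10] and is also used in [1]. Both papers estimate the costs by routing a trade through the best portfolio. Here the linearity of $L_i$ makes that construction unnecessary.

*Proof:* Let $\rho^*=(b_1^*,\dots,b_m^*)$ attain $S_n^*$. For $\rho$ uniform on $\mathcal B^m$, let $\alpha\in[0,1]$ be the least number such that $b_i\ge(1-\alpha)b_i^*$ coordinatewise for all $i$. The event $\{\alpha\le a\}$ is the set $(1-a)\rho^*+a\mathcal B^m$, which has probability $a^d$.

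The vector $b_i-(1-\alpha)b_i^*$ is nonnegative with sum $\alpha$, and $L_i(b_i^*)\ge1$. Hence

$$
L_i(b_i)\le(1-\alpha)L_i(b_i^*)+\alpha(1+\nu)\le(1+\nu\alpha)L_i(b_i^*).
$$

By (4) and (5),

$$
S_n^\rho\ge f(\alpha)^nS_n^*,\qquad f(\alpha)=\frac{1-\alpha}{1+\nu\alpha}. \tag{6}
$$

Take $a=(d+1)/(dn)\le1$. Given $\alpha\le a$, the mean of $\alpha$ is $ad/(d+1)=1/n$. Since $f$ is nonnegative and convex on $[0,1]$, so is $f^n$. Jensen's inequality on the event $\{\alpha\le a\}$ gives

$$
\frac{\hat S_n}{S_n^*}\ge a^df(1/n)^n=\frac{(1+1/d)^d\,(1-1/n)^n}{n^d\,(1+\nu/n)^n}\ge\frac{2\cdot\frac14}{n^d\,e^{\nu}}.\qquad\square
$$

*Remark 2:* The weaker bound in Theorem 3 is the one reached at the end of the proof of [1, Theorem 7]; the statement there has a misprinted sign in the exponent of $n$. We do not need the hypothesis $n>\nu$ made in [1]. Our last step also avoids the inequality $(1-1/n)^n(1-\nu/n)^n\ge e^{-(1+\nu)}$ used there, which holds in the opposite direction.

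*Remark 3:* The restriction $n\ge2$ cannot be dropped. With no costs and one race, $\hat S_1/S_1^*=1/m$, which is less than $e^{-1}$ for $m\ge3$.

In [1, eq. (3)], unlike [1, eq. (24)], the index $n$ refers to the wealth after $n-1$ races. Under that convention the bound of [1] holds for every $n\ge1$. The case $n=1$ is trivial, and $n\ge3$ follows from Theorem 3. For $n=2$, (6) with one race, restricted to $\{\alpha\le1/2\}$, gives a ratio of at least $2^{-d}/(2+\nu)\ge e^{-(1+\nu)}2^{-d}$.

*Corollary 1:* Let $S_n$ be either $\tilde S_n$ or $\hat S_n$. On every sequence of winners, $\liminf_n\frac1n\log(S_n/S_n^*)\ge0$. If the winners are i.i.d. with law $p$, then $\frac1n\log S_n\to g$ with probability 1.

*Proof:* The first claim follows from Theorems 2 and 3. Since $\rho^p$ is stationary, $S_n^*\ge S_n^p$, so Theorem 1c) gives $\liminf_n\frac1n\log S_n\ge g$ with probability 1. Both policies are admissible, so Theorem 1b) and c) give the matching upper bound. □

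## IV. Conclusion

When trades are described by orders, a horse race with proportional costs is exactly a frictionless race in which asset $j$ pays $c_{ij}o_j$ after asset $i$ has won. Growth optimality in an i.i.d. market then follows because a likelihood ratio has mean at most one, and a universal policy is obtained by counting transitions. The costs enter a comparison of wealths only in Theorem 3, because the policy there is uniform over portfolios rather than over orders.

The reduction depends on each race leaving all investors in the same single asset. When several assets can pay off together, the signs in the cost equation depend on the policy, and (3) is no longer available.
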